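# Learning Mixtures of Product Distributions in Polynomial Time when Coordinates are Measured Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixtures of $T$ product distributions on $n$ coordinates over an alphabet of size $q$. When each coordinate is measured once, learning such a mixture is as hard as learning sparse parities with noise. We study the case in which each coordinate is drawn *twice*, independently, from the same component. This is the standard model for genotypes in population stratification.

We show that from such samples, every mixture can be learned to total variation distance $\epsilon$ in time polynomial in $n$, $q$, $T$ and $1/\epsilon$. No separation or spreading condition is needed, and the mixing weights and marginals are arbitrary. The output can be sampled and evaluated, but need not be a mixture of $T$ products. If the components have Hellinger separation $2\ln(T/\epsilon)+O(1)$, we also cluster with error $\epsilon$, whatever the weights.

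Finally, suppose each coordinate is measured a second time only with probability $\alpha$. The distribution of the first measurements can still be learned in polynomial time for every fixed $\alpha>0$. For statistical query algorithms, the degree of the polynomial must tend to infinity as $\alpha\to0$.

## 1 Introduction

A sample from a mixture of product distributions is produced by picking a hidden component, and then drawing the coordinates independently from the marginals of that component. Given samples, one would like to estimate the mixture and, when the components are far apart, to sort the samples by component.

Chaudhuri and Rao [CR08] attack this problem by dividing the coordinates into two random halves. The halves are independent given the component, so any correlation between them is caused by the component. The method succeeds when the halves carry similar information. This is ensured by a *spreading condition*: every two centers must differ on about $T\log\Lambda$ coordinates, where $\Lambda$ is polynomial in $T$, the inverse mixing weights and other parameters. For clustering, the squared distance between the centers must also be of order $T(\log\Lambda+\log n)$. Some condition appears unavoidable since, as they point out, the general problem contains noisy parity on $\log T$ bits.

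Their motivating application, population stratification, has a feature which their model leaves out. An individual carries two alleles at each locus. In the standard model without admixture [PSD00], these are independent draws from the allele frequencies of the individual's population. The data thus come with two halves which carry exactly the same information.

It is not obvious that this helps much. The second draw supplies the diagonal of the covariance matrix, and hence the span of the centers. But that span may have dimension $T$, and a search inside it takes exponential time. Nor do two draws identify the components in general.

We show that the second draw nevertheless makes the whole problem polynomial. We learn every mixture, with no condition on its parameters, and we cluster at a separation which is optimal up to a constant factor and independent of the weights. A random constant fraction of replicated coordinates is already enough for learning.

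Our algorithm maintains, for each interval of coordinates, a list of $T$ distributions whose linear span approximately contains the components. It alternates between two operations.

The first operation *shortens a list*. Given a long list, we correlate features of the first draw with the same features of the second. The resulting matrix is positive semidefinite and has rank at most $T$, and its range tells us which $T$ combinations to keep. This step is lossy. Used alone, it would destroy the approximation after a few rounds.

The second operation *reduces the error*, and uses no samples. Suppose a product distribution is approximated to error $\epsilon$ on all shorter intervals. Wherever one approximation goes wrong, we can restart with the approximation for the remaining coordinates. By independence, the errors of successive restarts multiply. Three restarts give error $(O(n\epsilon))^4$, with a list that is only polynomially longer. This gain pays for the loss in the first operation.

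### Related Work

With one draw per coordinate and no separation, Feldman, O'Donnell and Servedio [FOS08] learn binary mixtures in time $(n/\epsilon)^{O(T^3)}$. Chen and Moitra [CM19] lower the exponent to $O(T^2)$ and prove a statistical query lower bound with exponent $\Omega(\sqrt T)$ for small $\epsilon$. Two draws per feature are used in [CHRZ07] to cluster two populations. Rabani, Schulman and Swamy [RSS14] recover the parameters of unstructured mixtures from groups of $2T-1$ draws, and show that exponentially many samples can be necessary. We estimate the distribution rather than its parameters. We know of no earlier algorithm for genotype mixtures which is polynomial in $T$ without assumptions on the components.

The closest results concern Gaussians with identity covariance. Li and Liu [LL22] cluster them at nearly optimal separation by repeatedly projecting tensor products onto $T$ dimensions. Diakonikolas and Kane [DK24] extend this to density estimation for centers in a ball of radius $O(\sqrt{\log T})$. Do and Dao [DD26] recently removed the radius restriction, by splitting each sample into two views, localizing, and resumming Hermite series. Our shortening step is a version of the projection in [LL22], applied to a correlation matrix as in [CR08]. Our error reduction replaces the localization and the Hermite analysis. It applies to arbitrary marginals, and gives the polynomial bound of [DD26] as a special case.

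A loop which extends a set, trims it and reduces its error was used by Landau, Vazirani and Vidick [LVV15] for quantum ground states, with a different error reduction. We select lists with the barycentric spanners of [AK08], which have been used for sequence models with conditional queries [MKKZ23, LM25]. Passively observed dependent samples are known to circumvent noisy parity for DNF formulas [BMOS05] and Markov random fields [GMM25].

### Discussion

**What is and is not shown.** Our algorithms need replicates, either observed or simulated as in Corollary 5. They do not solve the general problem with one draw per coordinate. The polynomials in our bounds have large degree. For replication probability $\alpha$, our upper bound on the degree is $O(\alpha^{-1/2})$, while our lower bound is $\Omega(\sqrt{\log(1/\alpha)})$. We leave this gap open.

## 2 A Summary of Our Results

Let $\Sigma$ be an alphabet of size $q$. We index coordinates by $f$. For a signed measure $u$, $\|u\|$ is its $\ell_1$ norm, so the distance between two distributions is twice their total variation distance. Norms of vectors and matrices carry subscripts.

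**Mixtures.** A *mixture of rank at most $T$* is a probability measure $w$ on product distributions over $\Sigma^n$, whose support spans a linear space of dimension at most $T$. Every mixture with $T$ components has rank at most $T$, but infinite mixtures are allowed too. We write
$$M=\int P\,dw(P),\qquad M_2=\int P\otimes P\,dw(P).$$

**Replicates.** A *pair* is a sample $(x,x')$ from $M_2$. An *$\alpha$-replicated sample* is $(x,R,x'_R)$, where $(x,x')$ is a pair and $R$ contains each coordinate independently with probability $\alpha$.

**Models.** A *model* is a distribution on strings, given by a procedure which computes the conditional distribution of the next symbol after any prefix. A model can be both sampled and evaluated.

**Separation.** For distributions $p,p'$ on $\Sigma$, let $H^2(p,p')=1-\sum_s\sqrt{p(s)p'(s)}$. The *Hellinger separation* of two product distributions is the sum of $H^2$ over the coordinates. For bits, it is at least half the squared distance between the centers.

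**A Formal Statement of our Results.**

**Theorem 1 (Learning)** *Given $T$, $\epsilon$ and pairs from a mixture of rank at most $T$, Algorithm* PAIR-LEARN *runs in time $\mathrm{poly}(n,q,T,1/\epsilon)$. With probability at least $1-\epsilon$, it outputs a model $\hat M_2$ with $\|\hat M_2-M_2\|\le\epsilon$.*

**Theorem 2 (Clustering)** *There is an absolute constant $C_0$ with the following property. Suppose a mixture has $T$ components, arbitrary weights, and pairwise Hellinger separation at least $2\ln(T/\epsilon)+C_0$. From pairs, we can compute in time $\mathrm{poly}(n,q,T,1/\epsilon)$ a rule for labeling points of $\Sigma^n$. Under a suitable assignment of distinct labels to the components, a fresh point from $M$ is mislabeled with probability at most $\epsilon$, over the point and the training.*

Separation of order $\log(T/\epsilon)$ is needed in general even if the parameters are known, by Fano's inequality and the usual two-point bound.

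**Theorem 3 (Partial replication)** *Given $T$, $\epsilon$, $\alpha$ and $\alpha$-replicated samples from a mixture of rank at most $T$, we can compute in time $(nqT/\epsilon)^{O(1/\sqrt\alpha)}$ a model $\hat M$ such that $\|\hat M-M\|\le\epsilon$ with probability at least $1-\epsilon$.*

A *statistical query* with tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function of a sample, to within $\tau$.

**Theorem 4 (Lower bound)** *Let $t\ge g\ge40$ be integers and let $\alpha\le2^{-g^2}$. There is a family of uniform mixtures of $T\le2^{6t}$ product distributions on $n\le t2^{g+1}$ bits with the following property. To learn $M$ to error $\epsilon=2^{-5t-2}$ with probability $2/3$, from statistical queries on $\alpha$-replicated samples, an algorithm needs at least $2^{gt/4}$ queries or tolerance below $2^{-gt/4}$. Here $2^{gt/4}\ge(nT/\epsilon)^{g/52}$.*

Several familiar models contain a replicate implicitly.

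**Corollary 5** *For each of the following mixtures with $T$ components and arbitrary weights, we can compute in time $\mathrm{poly}(n,T,1/\epsilon)$ a sampler which, with probability $1-\epsilon$, is within $\epsilon$ of the mixture. For Gaussians we count real arithmetic operations.*

1. *Genotypes: products of $\mathrm{Binomial}(2,\mu_i^f)$ distributions, from ordinary samples.*
2. *Products of Poisson distributions with polynomially bounded means, from ordinary samples.*
3. *Binary product distributions, from ordinary samples, if the coordinates admit an unknown perfect matching in which matched coordinates have equal means under every component.*
4. *Axis-aligned Gaussians with arbitrary means and variances, from pairs.*
5. *Gaussians with identity covariance, from ordinary samples (first proved in [DD26]).*

## 3 Algorithm PAIR-LEARN

We may assume that $n\ge2$ and $T\ge\max(q,2)$. For use in Theorem 3, we allow erasures. Fix $\theta\in(0,1]$, add a symbol $\bot$ to the alphabet, and suppose that each coordinate of each component equals $\bot$ with probability $1-\theta$. For Theorem 1, $\theta=1$ and $\bot$ never occurs.

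For a signed measure $u$ on strings, $u(y)$ denotes the mass of the strings with prefix $y$. We call $u$ *admissible* if $u(y\bot)=(1-\theta)u(y)$ for all proper prefixes $y$. Linear combinations and tensor products preserve admissibility. All our models give $\bot$ conditional probability $1-\theta$ after every prefix, and so are admissible.

A *dictionary* is a list of models $d_1,\dots,d_m$ on the same coordinates. For $c\in\mathbf R^m$ we write $d(c)=\sum_ac_ad_a$.

> PAIR-LEARN
> 1. Run PAIR-SPAN to obtain a list $\mathcal Q$ of at most $T$ models.
> 2. Form the dictionary $\{Q\otimes Q':Q,Q'\in\mathcal Q\}$.
> 3. Run TRIM on this dictionary with rank $1$, using two independent samples of $M_2$ as each pair. Output the resulting model.

**Algorithm PAIR-SPAN**, with accuracy $\epsilon\le Z^{-14}$, where $Z=4nT$:

**Step 1: Initialize** For each coordinate $f$, let $\mathcal Q_{\{f\}}$ consist of the $q$ distributions $\theta\delta_s+(1-\theta)\delta_\bot$, for $s\in\Sigma$. Apply Steps 2 and 3 to each longer interval $I\subseteq[n]$, in order of length.

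**Step 2: Extend** Cut $I$ into between two and eight consecutive intervals, choose a model from the list of each, and take the tensor product. The dictionary consists of all such products. It has at most $Z^8$ members.

**Step 3: Shorten** Let $\mathcal Q_I$ be the output of TRIM on this dictionary and on fresh pairs restricted to $I$. The parameters are $T$, $B=Z^4$, $\eta=(Z\epsilon)^4$ and $\zeta=\epsilon/n^2$.

**Step 4: Output** Return $\mathcal Q_{[n]}$.

**Algorithm TRIM**, with dictionary $d_1,\dots,d_m$, rank $T$, and parameters $B\ge1$ and $\eta,\zeta\in(0,1]$:

**Step 1: Correlate** Define $\phi(x)\in\mathbf R^m$ by $\phi_a(x)=d_a(x)/\sum_bd_b(x)$, with $\phi(x)=0$ if the denominator vanishes. From pairs, compute a symmetric estimate $\hat C$ of $C=\mathbf E[\phi(x)\phi(x')^{\mathbf T}]$. Let $\Pi$ project onto the top $T$ eigenvectors of $\hat C$, with $\Pi$ the identity if $m\le T$.

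**Step 2: Simulate** Draw many points $z$ from the uniform mixture of the dictionary. Let $\hat G$ be the average of $m\,\phi(z)\phi(z)^{\mathbf T}$, and let $N(c)$ be the average of $m\,|\langle c,\phi(z)\rangle|$.

**Step 3: Select** Let $\mathcal K$ be the polytope of all $c$ such that
$$\sum_ac_a=1,\qquad\|c\|_1\le B,\qquad N(c)\le1+2\eta,\qquad\|(\mathrm{Id}-\Pi)\hat Gc\|_\infty\le3\eta .$$
Find $c^1,\dots,c^p\in\mathcal K$, with $p\le T$, such that for every $c\in\mathcal K$,
$$\Pi\hat Gc=\sum_at_a\,\Pi\hat Gc^a\quad\text{for some }t_a\in[-2,2].\tag{1}$$
If $\mathcal K$ is empty or its image is $\{0\}$, return $d_1$.

**Step 4: Round** For each $u=d(c^a)$, output the model
$$Q(\bot\mid y)=1-\theta,\qquad Q(s\mid y)=\theta\,\frac{u(ys)^+}{\sum_{s'\in\Sigma}u(ys')^+}\quad(s\in\Sigma).$$
If the denominator vanishes, divide the mass $\theta$ equally.

Step 3 uses the following result of Awerbuch and Kleinberg [AK08]. Let a compact set span $\mathbf R^p$. With $O(p^2\log(2p))$ calls to a linear optimization oracle for the set, one can find $p$ of its points which generate all the others with coefficients in $[-2,2]$. We apply this to $\Pi\hat G\mathcal K$ within its linear span. Both the span and the oracle are computed by linear programming.

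## 4 Analysis of Algorithm PAIR-LEARN

**Notation.** We write $P_J$ for the marginal of $P$ on $J$. A list of models *$\epsilon$-covers* a distribution $P$ if $\|P-\sum_at_aQ_a\|\le\epsilon$ for some coefficients with $\sum_a|t_a|\le2T$. A dictionary *$(B,\eta)$-represents* $P$ if $\|P-d(c)\|\le\eta$ for some $c$ with $\|c\|_1\le B$ and $\sum_ac_a=1$.

The last condition is cheap to enforce. If $\|P-d(c)\|\le\eta$, then $\sum_ac_a$ is within $\eta$ of $1$. Correcting one coefficient at most doubles the error and adds at most $\eta$ to $\|c\|_1$.

**Proof Structure.** Section 4.1 shows that extending the lists reduces the error from $\epsilon$ to about $\epsilon^4$. Section 4.2 shows that TRIM loses only a square root and a polynomial factor. Section 4.3 combines the two and proves Theorem 1. The remaining sections prove the other results.

### 4.1 Reducing the Error

**Lemma 6** *Let $P$ be a component, and suppose that $\mathcal Q_J$ $\epsilon$-covers $P_J$ for every proper subinterval $J$ of $I$. Then the dictionary for $I$ $(Z^4,(Z\epsilon)^4)$-represents $P_I$.*

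**Proof:** Let $I=[a,b]$. For a proper subinterval $J$, let $A_J$ be the combination of $\mathcal Q_J$ which approximates $P_J$. Each one-coordinate marginal $P_f$ is exactly a convex combination of $\mathcal Q_{\{f\}}$. Put $A_I=A_{[a,b-1]}\otimes P_b$ and $A_\emptyset=P_\emptyset=1$. Then $\|A_J-P_J\|\le\epsilon$ for all subintervals $J$, including $I$.

For $a\le s\le f\le b$, define
$$E_{s,f}=A_{[s,f-1]}\otimes P_f-A_{[s,f]}.$$
Both terms are within $\epsilon$ of $P_{[s,f]}$, so $\|E_{s,f}\|\le2\epsilon$. Since $P$ is a product, the following sum telescopes:
$$P_{[s,b]}=A_{[s,b]}+\sum_{f=s}^bE_{s,f}\otimes P_{[f+1,b]}.\tag{2}$$
Apply (2) with $s=a$, and then three more times to the trailing factors $P_{[f+1,b]}$, whenever they are nonempty. We obtain $P_I=U+V$. Here $U$ is the sum of all terms with at most three factors $E$ followed by one factor $A$. The remainder $V$ is the sum of all terms with four factors $E$ followed by a marginal of $P$.

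The $\ell_1$ norm is multiplicative under tensor products, and $V$ has at most $n^4$ terms. Hence $\|V\|\le(2n\epsilon)^4$.

Each $E$ and each $A$ is a combination of products of at most two listed models on proper subintervals. So $U$ is a combination of dictionary members. The coefficients of an $A$ have absolute sum at most $2T$, and those of an $E$ at most $4T$. The coefficients of $U$ therefore have absolute sum at most
$$2T\sum_{h=0}^3(4nT)^h\le Z^4/2.$$
Correcting their sum to $1$ gives the lemma. □

### 4.2 Shortening the List

We first check that rounding does little damage.

**Lemma 7** *Let $u$ be an admissible signed measure on strings of length $\ell$, with total mass $1$ and $\|u\|\le1+\gamma$. Then Step 4 of* TRIM *produces a model $Q$ with $\|Q-u\|\le\ell\gamma$.*

**Proof:** Let $Q_j$ and $u_j$ be the marginals on the first $j$ symbols. Then
$$\|Q_j-u_j\|\le\|Q_{j-1}-u_{j-1}\|+\sum_y\sum_s|u(y)Q(s\mid y)-u(ys)|,$$
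where $y$ ranges over prefixes of length $j-1$. The terms with $s=\bot$ vanish by admissibility.

Fix $y$, and let $\pi$ and $\nu$ be the sums of $u(ys)^+$ and $u(ys)^-$ over $s\in\Sigma$. Admissibility gives $\theta u(y)=\pi-\nu$. If $\pi>0$, then
$$u(y)Q(s\mid y)-u(ys)=u(ys)^--\frac\nu\pi\,u(ys)^+,$$
so the inner sum is $2\nu$. If $\pi=0$, it is at most $2\nu$ by the triangle inequality. Summing over $y$ gives at most $2\|u_j^-\|\le2\|u^-\|\le\gamma$. Now add over $j$. □

For a signed measure $F$, let $b(F)=\sum_xF(x)\phi(x)$. Since $\|\phi(x)\|_2\le1$, we have $\|b(F)\|_2\le\|F\|$. Let $\bar d=\sum_ad_a$, and define the matrix $G$ by $G_{ab}=\sum_xd_a(x)d_b(x)/\bar d(x)$, summing over the support of $\bar d$. Then $Gc=b(d(c))$. The next lemma says that these moments control a bounded combination of the dictionary.

**Lemma 8** *For every $e\in\mathbf R^m$, $\|d(e)\|^2\le m\,\|e\|_1\,\|Ge\|_2$.*

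**Proof:** The measure $\bar d$ has mass $m$. By Cauchy–Schwarz,
$$\|d(e)\|^2\le m\sum_x\frac{d(e)(x)^2}{\bar d(x)}=m\,e^{\mathbf T}Ge\le m\,\|e\|_1\,\|Ge\|_2.\qquad\square$$

The main lemma does not use the product structure. It also does not require all components to be represented. This is why small mixing weights cause no trouble.

**Lemma 9** *Let $w$ be a probability measure on distributions over strings of length $\ell$, whose support spans a space of dimension at most $T$. Run* TRIM *on pairs from $\int P\otimes P\,dw$. With probability $1-\delta$, the following holds for every $P$ outside a set of $w$-measure $\zeta$. If the dictionary $(B,\eta)$-represents $P$, then the output list covers $P$ with error*
$$13\,T\ell m\sqrt{B\eta}.$$
*The numbers of pairs, model evaluations and other operations are polynomial in $m,\ell,q,T,B,1/\eta,1/\zeta$ and $\log(1/\delta)$.*

**Proof:** Let $\xi=\zeta\eta^2/(2T)$. The expectations of $\hat G$ and $N(c)$ are $G$ and $\|d(c)\|$. With polynomially many draws, Hoeffding's inequality gives, with probability $1-\delta$,
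$$\|\hat C-C\|_{op}\le\xi,\qquad\|\hat G-G\|_{op}\le\eta/B,\qquad\sup_{\|c\|_1\le B}\big|N(c)-\|d(c)\|\big|\le\eta .$$
For the last bound, both functions are $m$-Lipschitz in the $\ell_1$ norm, so a union bound over a net of size $(O(mB/\eta))^m$ suffices.

The two members of a pair are independent and identically distributed given $P$. Hence
$$C=\int b(P)b(P)^{\mathbf T}dw(P),$$
which is positive semidefinite and has rank at most $T$. All eigenvalues of $\hat C$ beyond the top $T$ are thus at most $\xi$. So $(\mathrm{Id}-\Pi)C(\mathrm{Id}-\Pi)$ has norm at most $2\xi$ and rank at most $T$. Taking its trace,
$$\int\|(\mathrm{Id}-\Pi)b(P)\|_2^2\,dw(P)\le2T\xi=\zeta\eta^2 .$$
By Markov's inequality, $\|(\mathrm{Id}-\Pi)b(P)\|_2\le\eta$ outside a set of measure $\zeta$.

Take such a $P$, and suppose that it is represented by $c$. Then $N(c)\le1+2\eta$ and $\|\hat Gc-b(P)\|_2\le2\eta$, so $c\in\mathcal K$. Choose $t_a$ as in (1), and put $e=c-\sum_at_ac^a$. We have
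$$\|e\|_1\le3TB,\qquad\Pi\hat Ge=0,\qquad\|(\mathrm{Id}-\Pi)\hat Ge\|_\infty\le9T\eta .$$
Therefore $\|Ge\|_2\le9T\eta\sqrt m+3T\eta\le12T\eta\sqrt m$. Lemma 8 gives $\|d(e)\|\le6Tm\sqrt{B\eta}$.

Each $d(c^a)$ is admissible, has mass $1$, and has norm at most $1+3\eta$. By Lemma 7 it is within $3\ell\eta$ of its rounding $Q_a$. Since $\sum_a|t_a|\le2T$,
$$\Big\|P-\sum_at_aQ_a\Big\|\le\eta+6Tm\sqrt{B\eta}+6T\ell\eta\le13\,T\ell m\sqrt{B\eta}.$$
This also covers the case $\Pi\hat G\mathcal K=\{0\}$, where all coefficients are taken to be zero. □

Taking $T=1$ gives a way to fit a single distribution.

**Lemma 10** *Suppose a dictionary $(B,\eta)$-represents a distribution $F$ on strings of length $\ell$. From samples of $F$,* TRIM *finds, with probability $1-\delta$, a model within $26\,\ell m\sqrt{B\eta}$ of $F$.*

**Proof:** Apply Lemma 9 with $w$ concentrated on $F$, $T=1$ and $\zeta=1/2$. We get one model $Q$ and a scalar $t$ with $\|F-tQ\|\le13\,\ell m\sqrt{B\eta}$. Comparing total masses, $|t-1|$ obeys the same bound. □

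### 4.3 The Combined Analysis

**Lemma 11** *With probability $1-\epsilon$,* PAIR-SPAN *outputs at most $T$ models which $\epsilon$-cover every component outside a set of $w$-measure $\epsilon$. It runs in time $\mathrm{poly}(n,T,1/\epsilon)$, and its models can be evaluated in that time.*

**Proof:** Taking marginals is linear, so the mixture has rank at most $T$ on every interval. Use Lemma 9 with $\delta=\epsilon/n^2$ at each interval. The exceptional sets have total measure at most $\epsilon$. Let $P$ lie outside all of them.

We show by induction on length that $\mathcal Q_I$ $\epsilon$-covers $P_I$. Single coordinates are covered exactly. For a longer interval, Lemmas 6 and 9 give error at most
$$13\,Tn\cdot Z^8\cdot\sqrt{Z^4(Z\epsilon)^4}\le Z^{14}\epsilon^2\le\epsilon .$$

The models are defined recursively, so we must check the cost of evaluating them. There are at most $n^2T$ of them, and we evaluate all of them on the *same* string $x$ in one pass from left to right. For each model we store the probability of the part of $x$ read so far within its interval. At position $f$, we process the intervals containing $f$ in order of length.

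A model on $I$ needs the numbers $d_a(ys)$, where $y$ is the current prefix of $x_I$ and $d_a$ is in the dictionary of $I$. Each is a product of stored probabilities and one conditional probability, all belonging to shorter intervals. They have therefore already been computed, and the pass takes polynomial time. To sample from a model, we run the same pass and draw $x_f$ from that model's conditional distribution. The dictionaries can be evaluated and sampled in the same way. □

Exact real arithmetic is not needed. We can define each model by conditional probabilities on $\Sigma$ rounded to $O(\log(Z/\epsilon))$ bits, and use rational approximations for the estimates and for $\Pi$. All tolerances are inverse polynomial, so this changes only constants. Prefix probabilities and the linear programs then have polynomial bit length.

**Proof:** (Of Theorem 1) Run PAIR-SPAN with accuracy $\epsilon'$. If $A$ is the approximation to a covered component $P$, then $\|P\otimes P-A\otimes A\|\le3\epsilon'$. Integrate over the covered components and correct the total mass. This shows that the dictionary $\{Q\otimes Q'\}$, of size at most $T^2$, $(5T^2,8\epsilon')$-represents $M_2$. By Lemma 10, the output has error $O(nT^3\sqrt{\epsilon'})$. It suffices to take $\epsilon'$ to be a fixed power of $\epsilon/Z$. □

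### 4.4 Clustering

**Proof:** (Of Theorem 2) Let the components be $P_i$, with weights $w_i>0$. The separation gives $\sum_x\sqrt{P_i(x)P_j(x)}\le\beta$ for $i\ne j$, where $\beta=e^{-C_0}\epsilon^2/T^2$.

Apply Theorem 1 with accuracy $\epsilon'=e^{-C_0}\epsilon^2/T$, and suppose that it succeeds. Let $\hat M$ be the marginal of $\hat M_2$ on the first draw. Say that $x$ *matches* $y$ if
$$\hat M_2(x,y)\ge\hat M(x)\hat M(y)/32 .$$
Draw $s=\lceil4T/\epsilon\rceil$ fresh anchors from $M$, and label $x$ by the first anchor which it matches. Assign to each component its first anchor.

Let $\pi_i(x)=w_iP_i(x)/M(x)$, and let
$$K(x,y)=\frac{M_2(x,y)}{M(x)M(y)}=\sum_j\frac{\pi_j(x)\pi_j(y)}{w_j}.$$
For $j\ne i$, the bound $M\ge2\sqrt{w_iP_iw_jP_j}$ gives
$$\mathbf E_{P_i}[\pi_j]\le\frac\beta2\sqrt{w_j/w_i}.\tag{3}$$
A point $x$ can be mislabeled in three ways.

*Its component has no anchor.* This has probability $\sum_iw_i(1-w_i)^s\le T/s\le\epsilon/4$.

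*It fails to match the first anchor of its component.* This is at most as likely as a failed match for $(x,y)\sim M_2$. By (3) and Markov's inequality, the true component has posterior at least $1/2$ at both points, except with probability $2T\beta$. In that case $K(x,y)\ge1/4$. Except with probability $4\epsilon'$, we also have $\hat M_2\ge M_2/2$ at $(x,y)$, and $\hat M\le2M$ at both points. The points then match.

*It matches an anchor of another component.* For independent $x\sim P_i$ and $y\sim P_l$ with $i\ne l$, (3) gives
$$\mathbf E[K(x,y)]\le\frac{\beta+T\beta^2/4}{\sqrt{w_iw_l}}\le\frac{2\beta}{\sqrt{w_iw_l}} .$$
Now let $(x,y)\sim M\otimes M$. The probability that their components differ and $K\ge1/256$ is at most $512\beta\sum_{i,l}\sqrt{w_iw_l}\le512T\beta$. Except with probability $4\epsilon'$, we have $\hat M\ge M/2$ at both points. A match with $K<1/256$ then forces $|\hat M_2-M_2|(x,y)\ge M(x)M(y)/256$, which has probability at most $256\epsilon'$. Take a union bound over the anchors.

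The total error is $\epsilon/4+O(s(T\beta+\epsilon'))$, which is at most $\epsilon$ for large $C_0$. □

### 4.5 Working with Partial Replicates

**Proof:** (Of Theorem 3) Let $r=\lceil\alpha^{-1/2}\rceil$ and $\theta=1/r$. Let $P^\theta$ be $P$ with each coordinate independently erased with probability $1-\theta$.

We turn an $\alpha$-replicated sample into a pair, coordinate by coordinate. If $f\in R$, output $(x_f,x'_f)$ with probability $\theta^2/\alpha$. In all other cases, output $(x_f,\bot)$, $(\bot,x_f)$ or $(\bot,\bot)$ with probabilities proportional to $\theta$, $\theta$ and $1-\theta$. Given $P$, the result has law $P^\theta\otimes P^\theta$. Erasure is linear, so the rank is still at most $T$. Run PAIR-SPAN on these pairs with accuracy $\epsilon'$, obtaining models $Q_a$.

For $S\subseteq[n]$, let $Q_a^S$ be $Q_a$ conditioned on the set of unerased coordinates being $S$. Since $\bot$ always has conditional probability $1-\theta$, this is a model on $\Sigma^S$. We obtain it by feeding $\bot$ to $Q_a$ outside $S$, and dividing the conditional probabilities inside $S$ by $\theta$. If $S$ contains each coordinate independently with probability $\theta$, then for a covered component $P$ with coefficients $t_a$,
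$$\mathbf E_S\Big\|P_S-\sum_at_aQ_a^S\Big\|=\Big\|P^\theta-\sum_at_aQ_a\Big\|\le\epsilon' .$$

Partition the coordinates uniformly at random into $S_1,\dots,S_r$. Each part is distributed as $S$. Let $e_j(P)$ be the error on the left side for $S=S_j$. Apply Markov's inequality to the partition, and then to $P$. With probability $1-\sqrt{\epsilon'}$, we have $\sum_je_j(P)\le r\epsilon'^{1/4}$ outside a set of components of measure $2\epsilon'^{1/4}$.

For such a $P$, the tensor product of the $r$ approximations has error at most $\prod_j(1+e_j(P))-1\le2r\epsilon'^{1/4}$, provided $\epsilon'$ is small. Order the coordinates part by part, and integrate over $P$. The dictionary of all products $Q_{a_1}^{S_1}\otimes\dots\otimes Q_{a_r}^{S_r}$ has size at most $T^r$, and it $((2T)^r+1,\,O(r\epsilon'^{1/4}))$-represents $M$. Apply Lemma 10, without erasures, to the first measurements. Taking $\epsilon'=(\epsilon/Z)^{O(r)}$ finishes the proof. □

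### 4.6 The Lower Bound

We plant many parities, arranged so that a few replicated coordinates say nothing about their location. The final counting is the standard orthogonality argument of [BFJ+94].

**Proof:** (Of Theorem 4) Choose a prime $p\in[2^g,2^{g+1}]$, and let $r=\lfloor t/g\rfloor$.

*The code.* Let $h$ be the least integer with $p^h\ge2^tp^r$. Fewer than $2^tp^r$ nonzero vectors of $\mathbf F_p^t$ have weight at most $r$. By a union bound, some $h\times t$ matrix annihilates none of them. Its row space is a linear code in which any $r$ symbols of a random codeword are independent and uniform. The code has at most $2^tp^{r+1}\le2^{5t}$ words, and so at least $2^{(g-5)t}$ cosets.

*The mixtures.* There are $n=tp$ coordinates $(j,s)\in[t]\times\mathbf F_p$, with values $\pm1$. For each coset $\mathcal C$ we define a mixture. Choose $c\in\mathcal C$ uniformly, and choose $\sigma\in\{\pm1\}^t$ uniformly subject to $\prod_j\sigma_j=1$. Set coordinate $(j,c_j)$ to $\sigma_j$ for each $j$, and let all other coordinates be uniform. There are $T\le2^{6t}$ components.

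Let $\chi_c(x)=\prod_jx_{j,c_j}$. Relative to the uniform distribution, $M_{\mathcal C}$ has density $1+\mathbf E_{c\in\mathcal C}\chi_c$. Testing against one $\chi_c$ shows that the mixtures of different cosets are at distance at least $2^{-5t}>2\epsilon$.

*The replicated samples.* Let $\nu$ be the law of $(x,R,x'_R)$ when $x$ and $x'$ are independent and uniform. Put $y_f=x_fx'_f$ for $f\in R$, and $y_f=0$ otherwise. Under $\nu$, the $y_f$ are independent of each other and of $x$, with mean $0$ and variance $\alpha$. Relative to $\nu$, a sample from the mixture for $\mathcal C$ has density $A_{\mathcal C}+Y_{\mathcal C}$, where
$$A_{\mathcal C}=\mathbf E_{c\in\mathcal C}\prod_j(1+y_{j,c_j}),\qquad Y_{\mathcal C}=\mathbf E_{c\in\mathcal C}\Big[\chi_c(x)\prod_j(1+y_{j,c_j})\Big].$$

Define $A_0$ like $A_{\mathcal C}$, with $c$ uniform on $\mathbf F_p^t$. Expand both products over subsets $S\subseteq[t]$. Different subsets give orthogonal terms in $L^2(\nu)$. The terms of $A_{\mathcal C}$ and $A_0$ agree when $|S|\le r$. Otherwise their difference has squared norm at most $\alpha^{|S|}$. Hence, with $\tau=2^{-gt/4}$,
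$$\|A_{\mathcal C}-A_0\|_{L^2(\nu)}^2\le2^t\alpha^{r+1}\le2^{t-gt}\le\tau^2/4 .$$
The functions $Y_{\mathcal C}$ involve disjoint sets of characters of $x$, so they are orthogonal. Each has squared norm at most $(1+\alpha)^t\le2^t$.

*The queries.* Fix the algorithm's randomness, and answer each query $\psi$ by $\langle\psi,A_0\rangle$. This is valid for $\mathcal C$ at tolerance $\tau$ unless $|\langle\psi,Y_{\mathcal C}\rangle|>\tau/2$. By Bessel's inequality, that happens for at most $2^{t+2}/\tau^2$ cosets. After fewer than $1/\tau$ queries, the fraction of cosets for which some answer was invalid is at most $2^{6t+2-gt/4}\le1/4$.

The algorithm has the same output for all the remaining cosets, and that output is correct for at most one of them. So its success probability on a random coset is below $2/3$. Finally, $nT/\epsilon\le2^{13t}$. □

### 4.7 Implicit Replicates

**Proof:** (Of Corollary 5) In each case we produce pairs, apply Theorem 1, and map its samples back. Errors of $O(\epsilon)$ are removed by rescaling $\epsilon$.

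1\. Replace genotype $0$ by $(0,0)$, genotype $2$ by $(1,1)$, and genotype $1$ by $(0,1)$ or $(1,0)$ at random. Given the component, these are two independent bits with mean $\mu_i^f$.

2\. Split each count by a $\mathrm{Binomial}(\cdot,1/2)$ draw into two independent Poisson counts. Cap the counts at a polynomial bound which is exceeded with total probability at most $\epsilon$.

3\. Take the bits in $\{0,1\}$. For any perfect matching $\mathcal M$,
$$2\sum_{\{f,f'\}\in\mathcal M}\mathbf E[x_fx_{f'}]=\sum_f\sum_iw_i(\mu_i^f)^2-\sum_{\{f,f'\}\in\mathcal M}\sum_iw_i(\mu_i^f-\mu_i^{f'})^2 .$$
Estimate all pairwise moments to within $\gamma$, and compute a maximum weight perfect matching. The last sum is zero for the true matching, so it is at most $2n\gamma$ for the computed one. By Cauchy–Schwarz, each fresh sample is then within total variation $n\sqrt{2\gamma}$ of an exact pair. Choose $\gamma$ so that this is less than $\epsilon$ divided by the number of pairs needed.

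4\. Cut each axis at polynomially many sampled points. With high probability, every cell has mixture mass at most $\kappa\epsilon/T$, for any prescribed inverse polynomial $\kappa$. Apply Theorem 1 to the cell labels. Replace each output label by a uniform point of its cell, or by the endpoint if the cell is unbounded.

Components of weight below $\epsilon/T$ contribute error $O(\epsilon)$. Any other component gives each cell mass at most $\kappa$. Standardize one of its marginals to the normal density $\varphi$, and choose $L>0$ with $\varphi(L)=\sqrt\kappa$. Cells inside $[-L,L]$ have length at most $\sqrt\kappa$. As $\varphi$ has total variation below $1$, flattening it on these cells costs at most $\sqrt\kappa$. The other cells have total mass $O(\sqrt\kappa)$. The overall error is $O(n\sqrt\kappa+\epsilon)$.

5\. If $x\sim N(\mu,\mathrm{Id})$ and $z\sim N(0,\mathrm{Id})$ are independent, then $x+z$ and $x-z$ are independent draws from $N(\mu,2\,\mathrm{Id})$. The proof of part 4 learns their joint law, and their average is $x$. □

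## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[BMOS05] N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio. Learning DNF from random walks. *Journal of Computer and System Sciences*, 71(3), 2005.

[CHRZ07] K. Chaudhuri, E. Halperin, S. Rao, and S. Zhou. A rigorous analysis of population stratification with limited data. In *SODA*, 2007.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019.

[CR08] K. Chaudhuri and S. Rao. Learning mixtures of product distributions using correlations and independence. In *COLT*, 2008.

[DD26] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

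[DK24] I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[FOS08] J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5), 2008.

[GMM25] J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. In *STOC*, 2025.

[LL22] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[LM25] A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

[LVV15] Z. Landau, U. Vazirani, and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics*, 11, 2015.

[MKKZ23] G. Mahajan, S. Kakade, A. Krishnamurthy, and C. Zhang. Learning hidden Markov models using conditional samples. In *COLT*, 2023.

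[PSD00] J. K. Pritchard, M. Stephens, and P. Donnelly. Inference of population structure using multilocus genotype data. *Genetics*, 155, 2000.

[RSS14] Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.
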